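# A short proof of efficient and error-tolerant decoding for non-adaptive complex group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In complex group testing, a population of $n$ items hides a family of sets called positive complexes. Each has at most $r$ items, and together they involve at most $d$. A test is positive when its pool contains one of them. Bui, Kuribayashi, Cheraghchi and Echizen (2019) stated that a non-adaptive design built from two disjunct matrices identifies all positive complexes in time $h\times\mathsf{poly}(d,\ln n)$ despite erroneous outcomes, where $h$ is the number of rows of the first matrix. We give a short proof from one identity: the negative outcomes in a block of tests form the intersection of the signatures of the complexes in that block. The decoder takes a vote on these sets and decodes the maximal ones. It needs fewer than half of the tests.

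The statement requires a correction. As printed it is false for every $r\ge3$, because its hypothesis does not cover complexes with fewer than $r$ items. We prove it unchanged for $r\le2$ and for complexes of size exactly $r$. For arbitrary sizes we prove it with the hypothesis imposed at each size, which preserves the stated bounds when $r\le d/2$. In generalized complex group testing the complexes need not be identifiable, and the same proof recovers everything that tests can reveal.

## 1 Introduction

Combinatorial group testing looks for at most $d$ defective items among $n$ by testing pools of items. Choosing the pools and obtaining their outcomes is called encoding, and recovering the defective items is called decoding. A design is adaptive if a pool may depend on earlier outcomes, and non-adaptive if all pools are fixed beforehand. This paper concerns non-adaptive designs.

In classical group testing (CGT) [1], one defective item makes a pool positive. In threshold group testing [2], a prescribed number of them is needed. In classical complex group testing (CCmplxGT) [3], also studied as learning a hidden hypergraph [4], the pool must contain a whole member of an unknown family $D=\{D_1,\dots,D_s\}$ of positive complexes. In the generalized model (GCmplxGT), it suffices to contain $u_a$ items of some $D_a$.

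For CCmplxGT, Chen et al. [5] bounded the number of tests in the presence of errors. Abasi et al. [6] gave a polynomial-time decoder for error-free outcomes, and Abasi [7] gave one that tolerates errors. Both take time at least linear in $n$. Bui et al. [8] proposed an error-tolerant scheme whose decoding time is polylogarithmic in $n$. Their main result, [8, Theorem 4], is our subject.

### 1.1 Contributions

We give a three-step decoder for the design of [8]. Its correctness follows from identity (3) in a few lines (Appendix A.1), and its running time is bounded in Appendix A.2. The argument needs neither the rules that convert threshold outcomes into CGT outcomes nor the case analysis of pools containing several complexes. It uses $k$ of the $2k+1$ tests in each block, and the inner matrix need only be $r$-disjunct instead of $d$-disjunct.

The printed statement cannot be proved verbatim, since it fails for all $3\le r\le d<n$ (Proposition 1). We obtain its conclusion, with the same error tolerance and time bound, in the following cases.

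- **With the printed hypotheses:** when all complexes have size $r$, when $s\le d-r+1$, or when $r\le2$.
- **For all sizes and all $s$:** when the outer matrix is $(d-j,j;z]$-disjunct for every permitted size $j$, and not only for $j=r$. Any successful test matrix must have essentially this property (Proposition 2).

The companion result for GCmplxGT, [8, Theorem 5], is also false as printed. Section 6 derives a correct version from our main theorem.

### 1.2 Comparison

Table 1 lists the closest results. In all of them an outer matrix $\mathcal G$ with $h$ rows is combined with an inner matrix $\mathcal M$ with $k$ rows. The quantities $\mathsf A$ and $\mathsf B$ are the times needed to decode $\mathcal M$ and to generate one of its columns.

**Table 1.** Schemes for CCmplxGT, with $e=\lfloor(z-1)/2\rfloor$.

| Scheme | Disjunctness of $\mathcal G$ | Errors | Tests | Decoding time |
|---|---|---|---|---|
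| Abasi et al. [6, Lemma 1] | $(s-1,r;1]$ | $0$ | $hk$ | $O(hkn)$ |
| Bui et al. [8], as claimed | $(d-r,r;z]$ | $e$ | $(2k+1)h$ | $O(h(\mathsf A+d\mathsf B))$ |
| Theorem 2 | $(d-j,j;z]$ for each permitted size $j$ | $e$ | $hk$ | $O(h(\mathsf A+d\mathsf B))$, and also $O(hsk+s\mathsf A)$ |

Our proof is closest to [6, Lemma 1], which builds on Macula et al. [9, 10]. That lemma uses tests of the same form as ours, extracts a subset of a complex from each block, and keeps the maximal subsets. This principle is due to its authors. Their decoder examines all $n$ items in every block and allows no errors. We apply the principle to the outcome sets themselves, before anything is decoded, so that a fast CGT decoder can be used as a black box.

The block design and the device of checking a decoded set by encoding it again come from [11], and the vote is used in [8]. Proposition 2 and the random matrix in Appendix A.4 adapt standard arguments; see [12] and [5, 11], respectively.

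## 2 Preliminaries

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$ and take $[n]$ as the set of items. Matrices are binary, and a row is identified with the set of items at which it has a 1. For an integer $z\ge1$ we put $e=\lfloor(z-1)/2\rfloor$, so that $z-e>e$. Running times refer to a random-access machine in which the name of an item fits in a word. The Lambert function is denoted by $\mathsf W$.

### 2.2 Measurement matrix

The rows of a measurement matrix are the pools to be tested. Throughout, $\mathcal G$ is an $h\times n$ matrix with rows $P_1,\dots,P_h$, and $\mathcal M$ is a $k\times n$ matrix with rows $R_1,\dots,R_k$. The *signature* of $S\subseteq[n]$ is
$$U(S)=\{l\in[k]: R_l\cap S\ne\emptyset\}.$$
It is the set of positive tests of $\mathcal M$ in CGT when $S$ is the defective set.

### 2.3 Disjunct matrices

The following notion goes back to [13] and, in this generality, to [12, 14].

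**Definition 1.** Let $a+b\le n$. A matrix is *$(a,b;z]$-disjunct* if, for all disjoint $X,Y\subseteq[n]$ with $|X|=a$ and $|Y|=b$, at least $z$ rows contain $Y$ and miss $X$. It is *$a$-disjunct* if it is $(a,1;1]$-disjunct.

By padding, the same holds whenever $|X|\le a$ and $|Y|\le b$. So if $\mathcal M$ is $r$-disjunct and $|E|\le r<n$, every item outside $E$ lies in a row that misses $E$. Hence
$$U(E)\neq[k],\qquad\text{and}\qquad U(S)\subseteq U(E)\ \Longrightarrow\ S\subseteq E. \tag{1}$$
A $d$-disjunct matrix has more than $d$ rows, since each of $d+1$ items lies in a row that misses the other $d$.

We call $\mathcal M$ *decodable in time $O(\mathsf A)$* if a procedure $\mathsf{decode}$ returns $E$ from $U(E)$ within that time whenever $|E|\le r$. Nothing is assumed about other inputs. The next result is used only to instantiate the main theorem.

**Theorem 1** ([15, Corollary 3]). *For $1\le d\le n$ there is a $k\times n$ matrix with $k=O\big(d^2\ln^3n/\mathsf W^2(d\ln n)\big)$ that identifies any set of at most $d$ defective items in CGT in time $O(k)$. Each of its columns can be computed in time $O\big(d\ln^4n/\mathsf W^3(d\ln n)\big)$.*

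## 3 Problem definitions

**Definition 2 (CCmplxGT).** Let $1\le r_0\le r\le d<n$. The unknown is a nonempty family $D=\{D_1,\dots,D_s\}$ of subsets of $[n]$, none contained in another. Their sizes lie between $r_0$ and $r$, and their union $D'$ has at most $d$ items. A pool is positive if and only if it contains a member of $D$.

The model of [8] is the case $r_0=1$. Its definition requires $s\le d$, but its discussion also considers $s>d$. We allow every $s$, and $s$ is not known in advance. Our counterexamples all have $s\le d$.

**Definition 3 (GCmplxGT).** Let $1\le u_0\le u\le d<n$. The unknown is a nonempty family $D=\{D_1,\dots,D_s\}$ whose union has at most $d$ items, with thresholds satisfying $u_0\le u_a\le\min\{u,|D_a|\}$. A pool $P$ is positive if and only if $|P\cap D_a|\ge u_a$ for some $a$.

## 4 Review of Bui et al.'s scheme

The measurement matrix $\mathcal T$ of [8] has $h$ blocks. Block $i$ consists of the $2k+1$ pools
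$$P_i,\qquad P_i\cap R_l\quad(l\in[k]),\qquad P_i\setminus R_l\quad(l\in[k]). \tag{2}$$

**Claim** ([8, Theorem 4]). *Consider CCmplxGT with $r_0=1$. Let $\mathcal G$ be $(d-r,r;z]$-disjunct. Let $\mathcal M$ be $d$-disjunct and decodable in time $O(\mathsf A)$, with columns computable in time $O(\mathsf B)$. Then $\mathcal T$ identifies $D$ in time $O(h(\mathsf A+d\mathsf B))$ when at most $e$ outcomes are erroneous.*

The time bound uses the conventions $k=O(\mathsf A)$ and $k=O(\mathsf B)$ of [8, Appendix A.2].

The decoder of [8] converts the outcomes of a block into a CGT outcome and decodes it to a set $S$. It accepts $S$ if the single complex $S$ would produce the outcomes of that block, and it returns the sets accepted more than $e$ times. The proof has two gaps.

First, it asserts that a block containing two complexes is always rejected. Take $D=\{\{1,2,3\},\{1,2,4\}\}$, let $\mathcal M$ be the $5\times5$ identity matrix, and let $P_i=[5]$. The block then has exactly the outcomes of the single complex $\{1,2\}$, so no check confined to one block can reject it.

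Second, it asserts that each complex equals $P_i\cap D'$ for at least $z$ indices $i$. For a complex with fewer than $r$ items, this may require excluding more than $d-r$ items. This gap affects the statement itself.

**Proposition 1.** *The Claim is false for all $3\le r\le d<n$ and all $z\ge1$, whatever decoder is used, even when no outcome is erroneous.*

*Proof.* Let $\mathcal M$ be the identity matrix, and let the rows of $\mathcal G$ be all sets that omit exactly $d-r$ items, each repeated $z$ times. Both hypotheses hold. Every pool in (2) either has at most one item or omits at most $d-r+1\le d-2$ items.

Let $D$ consist of the singletons of $[d-3]$ and the three pairs inside a triple $X\subseteq[n]\setminus[d-3]$. A negative pool must omit $[d-3]$ and two items of $X$, which is $d-1$ items. So all pools of the second kind are positive. A pool of the first kind is positive exactly when it meets $[d-3]$. The outcomes therefore do not depend on $X$, for which there are at least four choices. ∎

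The next proposition suggests how to amend the hypothesis.

**Proposition 2.** *A matrix that identifies every $D$ with $r_0=1$ despite $e$ errors is $(d-j,j;2e+1]$-disjunct for all $1\le j\le\min\{r,d-1\}$. If $r>d/2$, it has at least $2^{d-1}-1$ rows.*

*Proof.* Take disjoint $X,Y$ with $|X|=d-j$ and $|Y|=j$. Compare the family of singletons of $X$ with the same family enlarged by $Y$. Their outcomes differ exactly on the rows that contain $Y$ and miss $X$, so there must be more than $2e$ such rows. If $r>d/2$, every nonempty subset of $[d]$ of size at most $d/2$ is thus the intersection of $[d]$ with some row. ∎

For $r=d-1$, Corollaries 1 and 2 of [8] promise $z\cdot\mathsf{poly}(d,\ln n)$ tests. Hence they too need a restriction.

## 5 Proposed scheme for non-adaptive classical complex group testing

### 5.1 Encoding procedure

Of the pools in (2), we use only the $hk$ pools $P_i\setminus R_l$. Put
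$$N_i=\{l\in[k]: \text{the test on } P_i\setminus R_l \text{ is reported negative}\}.$$
Call a block *clean* if none of its outcomes is erroneous. The pool $P_i\setminus R_l$ is negative exactly when $R_l$ meets every complex contained in $P_i$. For a clean block, therefore,
$$N_i=\bigcap_{E\in D,\ E\subseteq P_i}U(E), \tag{3}$$
where the empty intersection is $[k]$.

### 5.2 Decoding procedure

By (3), a pool $P_i$ containing one complex displays the signature of that complex. Further complexes in $P_i$ can only shrink $N_i$. This leads to the following decoder.

> **Algorithm 1.** Decoding for CCmplxGT.
>
> 1. Read $N_1,\dots,N_h$ from the outcomes.
> 2. Let $F$ be the family of sets other than $[k]$ that occur more than $e$ times among them.
> 3. Return $\mathsf{decode}(N)$ for every inclusion-maximal $N\in F$.

### 5.3 Decoding complexity

The main theorem describes the performance of Algorithm 1. It is proved in Appendices A.1 and A.2.

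**Theorem 2.** *Consider CCmplxGT as in Definition 2. Let $\mathcal G$ be $(d-j,j;z]$-disjunct for every $r_0\le j\le r$. Let $\mathcal M$ be $r$-disjunct and decodable in time $O(\mathsf A)$, with columns computable in time $O(\mathsf B)$. If at most $e$ outcomes are erroneous, Algorithm 1 returns $D$. Its output can be computed*

1. *in time $O(hsk+s\mathsf A)$, and also*
2. *in time $O(h(k+\mathsf A+r\mathsf B+rd))$.*

*In particular, if $\mathcal M$ is $d$-disjunct, $k=O(\mathsf A)$ and $k=O(\mathsf B)$, then $\mathcal T$ identifies $D$ in time $O(h(\mathsf A+d\mathsf B))$.*

When $r_0=r$, the hypothesis on $\mathcal G$ is exactly that of the Claim. When $s\le d$, the elementary first bound already gives the final assertion.

Correctness and the first bound use only the following property of $\mathcal G$.

**(I)** *Each $E\in D$ is the only complex contained in $P_i$ for at least $z$ indices $i$.*

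A $(d-r,r;z]$-disjunct matrix has property (I) whenever $s\le d-r+1$: require the row to contain $E$ and to miss one item of $E'\setminus E$ for each other complex $E'$. So the Claim also holds in that range. Appendix A.3 settles the values of $r$ left open by Proposition 1.

**Proposition 3.** *The Claim holds as printed for $r\le2$.*

### 5.4 Instantiations of decoding complexity

Taking $\mathcal G$ at random and $\mathcal M$ from Theorem 1 gives explicit bounds (Appendix A.4).

**Corollary 1.** *Let $\rho$ be the point of the real interval $[r_0,r]$ nearest to $d/2$, and put*
$$H=z\Big(\frac d\rho\Big)^{\rho}\Big(\frac d{d-\rho}\Big)^{d-\rho}d\ln\frac{6n}d,$$
*where the factor with exponent $d-\rho$ is $1$ if $\rho=d$. There is a design with $O\big(H\,d^2\ln^3n/\mathsf W^2(d\ln n)\big)$ tests that identifies $D$ in time $O\big(H\,d^2\ln^4n/\mathsf W^3(d\ln n)\big)$ despite $e$ erroneous outcomes.*

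If $r_0=r$ or $r\le d/2$, then $\rho=r$, and for $n\ge2d$ these are the bounds of [8, Corollary 2]. Corollary 1 of [8] differs only in the choice of $\mathcal M$. If $r_0=1$ and $r>d/2$, then $H$ contains the factor $2^d$, which Proposition 2 shows to be unavoidable.

## 6 Proposed scheme for non-adaptive generalized complex group testing

### 6.1 Encoding and decoding procedures

Theorem 5 of [8] asserts that $D$ can always be identified in GCmplxGT. No design can achieve this. The complex $\{1,2,3\}$ with threshold 2 gives the same outcome on every pool as its three pairs, each with threshold 2. Distinct thresholds do not help. If $D_1=\{1,2\}$, $u_1=1$ and $u_2=2$, the choices $D_2=\{2,3\}$ and $D_2=\{2,4\}$ are indistinguishable.

What tests can reveal is the family $D^{\min}$ of inclusion-minimal positive pools, because a pool is positive exactly when it contains a member of $D^{\min}$. This is an instance of CCmplxGT, so we use the tests of Section 5.1 and Algorithm 1.

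### 6.2 Decoding complexity

**Theorem 3.** *Consider GCmplxGT as in Definition 3. Let $\mathcal G$ and $\mathcal M$ satisfy the hypotheses of Theorem 2 with $(r_0,r)=(u_0,u)$. Then $D^{\min}$ can be identified in time $O(h(k+\mathsf A+u\mathsf B+ud))$ despite $e$ erroneous outcomes. Suppose also that, for all $a\ne b$,*
$$|D_a\cap D_b|\le\min\{u_a,u_b\}-1,\quad\text{with strict inequality if }u_a=u_b. \tag{4}$$
*Then the complexes and their thresholds can be found in additional time $O(hd^2)$.*

The proof is in Appendix B. If $\mathcal M$ is $d$-disjunct and the conventions of [8] hold, the total time is $O(h(\mathsf A+d\mathsf B))$. The additional term in [8, Theorem 5] is not needed.

## References

1. R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.* 14, 436–440, 1943.
2. P. Damaschke, "Threshold group testing," in *General Theory of Information Transfer and Combinatorics*, 707–718, Springer, 2006.
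3. D. C. Torney, "Sets pooling designs," *Ann. Comb.* 3, 95–101, 1999.
4. D. Angluin and J. Chen, "Learning a hidden hypergraph," *J. Mach. Learn. Res.* 7, 2215–2236, 2006.
5. H.-B. Chen, H.-L. Fu, and F. K. Hwang, "An upper bound of the number of tests in pooling designs for the error-tolerant complex model," *Optim. Lett.* 2, 425–431, 2008.
6. H. Abasi, N. H. Bshouty, and H. Mazzawi, "Non-adaptive learning of a hidden hypergraph," *Theoret. Comput. Sci.* 716, 2018. Numbering follows arXiv:1502.04137.
7. H. Abasi, "Error-tolerant non-adaptive learning of a hidden hypergraph," in *MFCS*, 2018.
8. T. V. Bui, M. Kuribayashi, M. Cheraghchi, and I. Echizen, "Efficient and error-tolerant schemes for non-adaptive complex group testing and its application in complex disease genetics," arXiv:1904.00349, 2019.
9. A. J. Macula and L. J. Popyack, "A group testing method for finding patterns in data," *Discrete Appl. Math.* 144, 2004.
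10. A. J. Macula, V. V. Rykov, and S. Yekhanin, "Trivial two-stage group testing for complexes using almost disjunct matrices," *Discrete Appl. Math.* 137, 2004.
11. T. V. Bui, M. Kuribayashi, M. Cheraghchi, and I. Echizen, "Efficiently decodable non-adaptive threshold group testing," in *ISIT*, 2018; arXiv:1712.07509.
12. A. D'yachkov, P. Vilenkin, A. Macula, and D. Torney, "Families of finite sets in which no intersection of $\ell$ sets is covered by the union of $s$ others," *J. Combin. Theory Ser. A* 99, 2002.
13. W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inform. Theory* 10, 1964.
14. D. R. Stinson and R. Wei, "Generalized cover-free families," *Discrete Math.* 279, 463–477, 2004.
15. T. V. Bui, M. Kuribayashi, T. Kojima, R. Haghvirdinezhad, and I. Echizen, "Efficient (nonrandom) construction and decoding for non-adaptive group testing," *J. Inf. Process.* 27, 245–256, 2019; arXiv:1804.03819.

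## A Omitted proofs in Section 5

### A.1 Correctness of the decoding procedure

Let $S\subseteq D'$ with $r_0\le|S|\le r$. Since $|D'\setminus S|\le d-|S|$, the hypothesis on $\mathcal G$ gives
$$P_i\cap D'=S\quad\text{for at least } z \text{ indices } i. \tag{5}$$
No complex contains another, so taking $S\in D$ yields (I). All but at most $e$ blocks are clean, and two facts follow.

**(a)** *Every $N\in F$ is contained in the signature of a complex.* The set $N$ occurs more than $e$ times, so it occurs in a clean block. Since $N\ne[k]$, the intersection in (3) has at least one term.

**(b)** *The signature of every complex $E$ belongs to $F$.* By (I) and (3), we have $N_i=U(E)$ in at least $z-e>e$ blocks, and $U(E)\ne[k]$ by (1).

By (1), no signature of a complex is contained in the signature of another complex. Hence the maximal members of $F$ are exactly the sets $U(E)$ with $E\in D$, and Step 3 returns $D$. ∎

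### A.2 Decoding complexity

Steps 1 and 2 take time $O(hk)$ by radix sorting, and $|F|\le h$.

*First bound.* Scan $F$ in order of decreasing size. A member is maximal exactly when it lies in none of the at most $s$ maximal members already found, which is checked in time $O(sk)$. Then call $\mathsf{decode}$ $s$ times. The total is $O(hsk+s\mathsf A)$. As $s\le h$ by (I), this is $O(h(\mathsf A+d\mathsf B))$ when $s\le d$ and $k=O(\mathsf B)$.

*Second bound.* To remove the dependence on $s$, we decode first and compare afterwards. Run $\mathsf{decode}$ on each $N\in F$, stopping it at its time limit. Retain the result $S$ if $r_0\le|S|\le r$ and $U(S)=N$. This costs $O(k+\mathsf A+r\mathsf B)$ for each $N$. Every complex is retained by (b), and every retained set lies in a complex by (a) and (1). So $D$ is the family of maximal retained sets.

These sets involve at most $d$ items. Renumber the items, at cost $O(rd)$ per set, and store the sets as $d$-bit strings in a binary trie, where a search or insertion costs $O(d)$. For $j=r,r-1,\dots,r_0+1$, take each stored set of size $j$, and store and mark its $j$ subsets of size $j-1$. A retained set is then unmarked exactly when it is maximal. By (5), every stored set equals some $P_i\cap D'$, so at most $h$ sets are ever stored. This stage therefore costs $O(hrd)$, which proves the second bound.

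If $\mathcal M$ is $d$-disjunct, then $d<k$. With $k=O(\mathsf A)$ and $k=O(\mathsf B)$, the second bound is thus $O(h(\mathsf A+d\mathsf B))$ for every $s$. This completes the proof of Theorem 2. ∎

### A.3 Proof of Proposition 3

The case $r=1$ is Theorem 2 with $r_0=r$. Let $r=2$.

We first detect whether $D$ consists of $d$ singletons. Let $Y_i$ be the set of $l$ for which $P_i\cap R_l$ is reported positive. Decode, with the time limit, every set $Y$ that occurs more than $e$ times among the $Y_i$. If the result is a pair $S$ with $U(S)=Y$, flag both of its items. This takes time $O(h(k+\mathsf A+\mathsf B+d))$.

A flagged item $v$ is a complex by itself. Indeed, some $R_l$ contains $v$ and misses $D'\setminus\{v\}$. Then $l\in Y$, so for some clean block the pool $P_i\cap R_l$ contains a complex, which can only be $\{v\}$. Conversely, if $D$ consists of $d$ singletons, every pair $S\subseteq D'$ gives $Y_i=U(S)$ in at least $z-e>e$ blocks. Thus $d$ items are flagged exactly in this case, and they determine $D$.

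In every other case (I) holds. For complexes of size 2 it follows as in (5). For a complex $\{v\}$, choose $w$ in a complex of size 2 if there is one. Otherwise $|D'|<d$, and we choose $w\notin D'$. Either way $|D'\setminus\{v,w\}|\le d-2$, so at least $z$ rows contain $\{v,w\}$ and miss the rest of $D'$. The only complex in such a row is $\{v\}$.

Hence Algorithm 1 returns $D$. The second time bound still applies, because each retained set adds at most two subsets and the trie holds at most $3h$ sets. ∎

### A.4 Instantiations of decoding complexity

Put $p=\rho/d$ and $\lambda=p^\rho(1-p)^{d-\rho}$, with $0^0=1$. Then
$$p^j(1-p)^{d-j}\ge\lambda\qquad(r_0\le j\le r).$$
Indeed, if $p<1/2$, the left side decreases in $j$ and $\rho=r$. If $p>1/2$, it increases in $j$ and $\rho=r_0$. If $p=1/2$, it is constant.

Take $m=\lceil\lambda^{-1}d\ln(6n/d)\rceil$ rows whose entries are independently 1 with probability $p$. There are $\binom nd2^d<(6n/d)^d$ pairs of disjoint sets $X,Y$ with $|X|+|Y|=d$. For such a pair with $r_0\le|Y|\le r$, the probability that no row contains $Y$ and misses $X$ is at most $\exp(-\lambda m)\le(6n/d)^{-d}$. So some matrix serves all these pairs. Repeating each of its rows $z$ times gives $\mathcal G$ with $h=O(H)$.

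Take $\mathcal M$ from Theorem 1 with $d+1$ in place of $d$. It distinguishes $E$ from $E\cup\{v\}$ whenever $|E|\le d$ and $v\notin E$, so it is $d$-disjunct. Corollary 1 follows from the second bound of Theorem 2, since $\mathsf W(d\ln n)=O(\ln n)$. ∎

## B Omitted proofs in Section 6

Every member of $D^{\min}$ is a $u_a$-element subset of some $D_a$. Thus $D^{\min}$ satisfies Definition 2 with $(r_0,r)=(u_0,u)$, and Theorem 2 gives the first assertion of Theorem 3. By (5), we also have $|D^{\min}|\le h$.

Assume (4). Every $u_a$-element subset $S$ of $D_a$ then belongs to $D^{\min}$, because a proper subset of $S$ has fewer than $u_b$ items of $D_b$ for every $b$. Fix such an $S$ and an item $x\in S$. For $w\notin S$,
$$w\in D_a\iff(S\setminus\{x\})\cup\{w\}\in D^{\min}.$$
The forward implication was just shown. Conversely, suppose the set on the right is a $u_b$-element subset of $D_b$. Then $u_b=u_a$ and $|D_a\cap D_b|\ge u_a-1$, so (4) forces $b=a$.

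Each $S\in D^{\min}$ therefore yields its threshold $|S|$, and it yields its complex after at most $d$ searches in a trie holding $D^{\min}$. Every complex arises in this way. Processing all $S$ and removing duplicates takes time $O(hd^2)$. ∎
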